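\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\def\dd{\mathinner{.\,.}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ctO}{\widetilde{\mathcal{O}}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\lcp}{\mathsf{lcp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{Maximal Palindromes in MPC: Optimal Rounds in Packed Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{maximal palindromes} of a string of length $n$ describe all of its palindromic substrings, and in particular a longest one. Pissis computed them in the \emph{Massively Parallel Computation} (MPC) model by a randomized algorithm with $\cO(1)$ rounds and $\cO(n)$ total time and memory, provided that the memory $s$ of a machine is at least $\sqrt n$. Charalampopoulos, Gorbachev, Kociumaka, and Pissis recently gave a deterministic algorithm for all $s=\Omega(\log n)$, with $(\log_s n)^{\cO(1)}$ rounds and $\cO(n)$ total memory.

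We improve both the rounds and the memory. Suppose that the string is over an integer alphabet of size $\sigma=n^{\cO(1)}$ and is packed into $N=\Theta(n/\log_\sigma n)$ words. For every $\log n\le s\le N$, we give a deterministic algorithm with $\cO(\log_s n)$ rounds, $\cO(N)$ total memory, and $\cO(N\log_s n)$ total time. It finds a longest palindromic substring and a compact representation of all maximal palindromes, which the machines can decode without communicating. The rounds and the memory are optimal for deterministic algorithms, and so is the time when $s=n^{1-\epsilon}$ for a constant $\epsilon\in(0,1)$. For such $s$, we also obtain $\cO(1)$ rounds and $\cO(n)$ total time and memory, deterministically, when letters can only be tested for equality.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{longest palindromic substring} (LPS) problem asks for a longest substring of a given string $S$, of length $n$, that equals its own reverse. Manacher's algorithm~\cite{Man75} solves it in $\cO(n)$ time using only equality tests on letters. It does so by finding all \emph{maximal palindromes}, that is, the longest palindrome around each of the $2n-1$ possible centers. Linear time is not the last word over a small alphabet $[0,\sigma)$. There, $S$ can be \emph{packed} into $\Theta(N)$ machine words, where $N:=\lceil n/\log_\sigma n\rceil$, and Charalampopoulos, Pissis, and Radoszewski~\cite{CPR22} solve LPS sequentially in $\cO(N)$ time.

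We consider these problems in the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV10,GSZ11}. The input is spread over machines with $\cO(s)$ words of memory each. In a round, every machine computes on its own data and then sends and receives $\cO(s)$ words. The main cost is the number of rounds. We also account for the \emph{total memory} and the \emph{total time}, both summed over the machines. A common choice is $s=n^{1-\epsilon}$ for a constant $\epsilon\in(0,1)$. For general $s$, the natural target is $\cO(\log_s n)$ rounds, the cost of aggregating a single value over all machines.

\paragraph{State of the Art.} Gilbert, Hajiaghayi, Saleh, and Seddighin~\cite{GHSS23} gave a randomized constant-round algorithm for LPS with $\ctO(n)$ total memory, for $\epsilon\le 0.5$. In the same range, Pissis~\cite{Pis25} found all maximal palindromes in $\cO(1)$ rounds with $\cO(n)$ total time and memory, again with high probability. He asked whether randomization and the bound on $\epsilon$ can be avoided.

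Charalampopoulos, Gorbachev, Kociumaka, and Pissis answered both questions. For every $s=\Omega(\log n)$, their deterministic algorithm takes $(\log_s n)^{\cO(1)}$ rounds and $\cO(n)$ total memory~\cite[Theorem~4.10]{CGKP26}. It answers the longest common prefix queries of~\cite{Pis25} by sparse suffix sorting, which rests on a parallel construction of string synchronizing sets~\cite{KK19}. Their theorem does not bound the total time, and they leave the work complexity of their suffix sorting open. They also give a simpler randomized algorithm.

\paragraph{Our Contributions and Paper Organization.} Our main result, Theorem~\ref{the:main}, is a deterministic algorithm for packed strings with $\sigma=n^{\cO(1)}$. For every $\log n\le s\le N$, it takes $\cO(\log_s n)$ rounds, $\cO(N)$ total memory, and $\cO(N\log_s n)$ total time. It improves on~\cite{CGKP26} in three ways (see Table~\ref{tab:results}).
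\begin{itemize}
\item The number of rounds is linear in $\log_s n$. No deterministic algorithm does better, whatever its total memory (Proposition~\ref{pro:lower}).
\item The total memory is proportional to the packed input; it is $\cO(n/\log n)$ for a constant alphabet. The output is therefore implicit: each machine can list the maximal palindromes centered in its part of $S$ in constant amortized time each. With $\cO(n)$ total memory, the output is explicit.
\item The total time is bounded. For $s=n^{1-\epsilon}$ it is an optimal $\cO(N)$, which for small alphabets is less than the time of the randomized algorithm of~\cite{Pis25}.
\end{itemize}
Our second result, Theorem~\ref{the:general}, assumes no more about the alphabet than Manacher's algorithm does. For every constant $\epsilon\in(0,1)$, it attains the bounds of~\cite{Pis25} deterministically, using only equality tests on letters.

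\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
 & Local memory & Rounds & Total memory & Total time & Deterministic\\
\midrule
\cite{Pis25} & $n^{1-\epsilon}$, $\epsilon\le0.5$ & $\cO(1)$ & $\cO(n)$ & $\cO(n)$ & no\\
\cite[Thm.~4.10]{CGKP26} & $s=\Omega(\log n)$ & $(\log_s n)^{\cO(1)}$ & $\cO(n)$ & not stated & yes\\
Theorem~\ref{the:main} & $s\ge\log n$ & $\cO(\log_s n)$ & $\cO(N)$ & $\cO(N\log_s n)$ & yes\\
Theorem~\ref{the:general} & $n^{1-\epsilon}$, $\epsilon<1$ & $\cO(1)$ & $\cO(n)$ & $\cO(n)$ & yes\\
\bottomrule
\end{tabular}
\caption{MPC algorithms for maximal palindromes; $\epsilon$ is a positive constant and $N=\lceil n/\log_\sigma n\rceil$. Theorem~\ref{the:main} has packed input and implicit output. Theorem~\ref{the:general} allows unordered alphabets.}
\label{tab:results}
\end{table}

We do not answer general longest common prefix queries. Synchronizing sets~\cite{KK19} sample positions consistently across \emph{all} equal substrings, whereas we need consistency only between the two halves of a palindrome. The centers of moderately long palindromes already provide such a sample. Cutting the string at these centers reduces the problem to a shorter instance of itself. After $\cO(1)$ reductions, we have enough spare memory to treat all scales of palindrome length at once by pattern matching, in the manner of Apostolico, Breslauer, and Galil~\cite{ABG95}.

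Section~\ref{sec:prel} fixes notation and primitives. Section~\ref{sec:algo} contains the algorithms and the lower bound, and Section~\ref{sec:con} lists what remains open.

\section{Basics}\label{sec:prel}

\paragraph{Strings.} For a string $T$ of length $m$, we write $T[i\dd j)$ for the \emph{fragment} $T[i]\cdots T[j-1]$, and $T^R$ for the reverse of $T$. The length of the longest common prefix of $U$ and $V$ is $\lcp(U,V)$. An integer $p>0$ is a \emph{period} of $T$ if $T[i]=T[i+p]$ whenever $0\le i<m-p$. Logarithms are binary by default, and $n$ is sufficiently large.

\begin{fact}[\cite{FW65}]\label{fct:FW}
A string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.
\end{fact}

\paragraph{Radii.} From now on, a \emph{center} of $T$ is an integer $c\in[0,m]$, viewed as the gap before position $c$. Its \emph{radius} $r_T(c)$ is the largest $r\le\min(c,m-c)$ for which $T[c-r\dd c+r)$ is a palindrome. Radii describe only palindromes of even length, but this suffices. Indeed, let $T$ be $S$ with every letter doubled. Then, for $0<c<2n$, the value $r_T(c)$ is the length of the maximal palindrome of $S$ around the (possibly half-integer) position $(c-1)/2$.

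\paragraph{MPC Primitives.} Each machine is a word RAM with $\Theta(\log n)$-bit words. Strings and arrays, including the input, are stored in order, $\Theta(s)$ words per machine. We assume $s\ge\log n$ and set $\rho:=\lceil\log_s n\rceil$.

\begin{fact}[\cite{Goo99}]\label{fct:goodrich}
Suppose that $k$ items are distributed $h\ge 2$ per machine, and that a machine may send and receive $\cO(h)$ items per round.
(a) The items can be sorted by a deterministic comparison-based algorithm in $\cO(\lceil\log_h k\rceil)$ rounds and $\cO(k\log k)$ total time, with $\cO(h)$ items stored per machine.
(b) If the items are bits, then computing their OR deterministically takes $\Omega(\log_h k)$ rounds, even with any number of extra machines.
\end{fact}

We use three operations. A \emph{scan} either computes prefix sums of $\cO(1)$-word items under a constant-time associative operation, or copies each marked item to the unmarked cells after it. It may run in either direction. A \emph{sort} orders items lexicographically or by a one-word key. A \emph{gather} serves a batch of read requests to an array, possibly with many requests for one cell. These operations are standard~\cite{GSZ11}, also for large items~\cite{CGKP26}; we give a proof because we need the time bound.

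\begin{lemma}\label{lem:prim}
A scan, sort, or gather on $k=n^{\cO(1)}$ items and requests of $w=\cO(\sqrt s)$ words each takes $\cO(\rho)$ rounds, $\cO(kw+s)$ total memory, and $\cO(kw\rho+k\log n)$ total time, deterministically. The time is $\cO(kw\rho)$ if $w=\Omega(\log s)$.
\end{lemma}
\begin{proof}
A machine holds $h=\Theta(s/w)=\Omega(\sqrt s)$ items. A scan goes up and down a tree of fan-out $h$, whose depth is $\cO(\rho)$.

To sort, we apply Fact~\ref{fct:goodrich}(a). For the lexicographic order, every machine begins each round by ranking the items it holds. Multikey quicksort with median pivots does this in $\cO(hw+h\log h)$ time~\cite{BS97}, after which a comparison takes constant time. Ranking and moving items thus cost $\cO(kw+k\log s)$ per round, and there are $\cO(\rho)$ rounds.

To gather, we sort cells and requests together by address, placing each cell before its requests. A scan copies the cells to the requests, which then return to their senders.
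\end{proof}

\paragraph{Pattern Matching.} The following is the classical reduction of pattern matching to convolution~\cite{FP74,CC07}, combined with the blocked fast Fourier transform (FFT)~\cite{Val90}. See~\cite{HSSS21} for an earlier use of the FFT for matching in MPC.

\begin{lemma}\label{lem:fft}
Consider a batch of pattern matching instances over $[0,n^{\cO(1)})$, each stored in $\ell=\cO(n)$ consecutive words, with $k$ words in total. All occurrences can be found deterministically in $\cO(\rho)$ rounds, $\cO(k+s)$ total memory, and $\cO(k\log^2n)$ total time.
\end{lemma}
\begin{proof}
A pattern $P$ occurs at position $i$ of $Y$ if and only if $\sum_j(P[j]-Y[i+j])^2=0$. Expanding the square, we obtain these sums from $\cO(1)$ convolutions of integer sequences. They are recovered exactly by rounding the results of complex FFTs with $\cO(\log n)$ bits of precision~\cite{SS71}.

An FFT consists of a fixed permutation and $\cO(\log n)$ stages. Each stage combines the entries whose indices differ in one particular bit. Hence $\lfloor\log s\rfloor$ consecutive stages split into independent computations on at most $s$ entries, and take one round. Each root of unity can be computed when needed from power series, in $\cO(\log n)$ time and $\cO(1)$ words.
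\end{proof}

\section{The Algorithms}\label{sec:algo}

Fix a string $T$ of length $m$ and an integer $\tau\in[1,m]$, and write $r$ for $r_T$. We first show how to obtain the radii of $T$ from those of a string of length $\cO(m/\tau)$.

\paragraph{Combinatorial Insights.} A center $c$ is \emph{long} if $r(c)\ge2\tau$. We list the long centers in increasing order and split the list wherever two neighbors differ by more than $\tau$. The resulting parts are the \emph{clusters}. As long centers lie in $[2\tau,m-2\tau]$, there are at most $m/\tau$ clusters. If a cluster $c_1<\dots<c_k$ has odd size, including size one, we call $c_{(k+1)/2}$ its \emph{middle}. The next lemma shows that only the middle is difficult.

\begin{lemma}\label{lem:cluster}
Let $c_1<\dots<c_k$ be a cluster with $k\ge2$, and let $d:=c_2-c_1$. Then:
\begin{enumerate}
\item $c_i=c_1+(i-1)d$ for all $i$;
\item $r(c_1)<3\tau$ and $r(c_k)<3\tau$;
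\item $r(c_i)=r(c_1)+c_i-c_1$ if $i<\frac{k+1}2$, and $r(c_i)=r(c_k)+c_k-c_i$ if $i>\frac{k+1}2$;
\item if $k$ is odd, then $T[c_1\dd c_k)$ is a palindrome.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c<c'$ be long centers with $g:=c'-c\le\tau$. For $x\in[c-2\tau,c+2\tau-g)$, reflecting about $c$ and then about $c'$ gives $T[x]=T[2c-1-x]=T[x+2g]$. Thus $T[c-2\tau\dd c'+2\tau)$ has period $2g$.

Suppose that three consecutive elements $c<c'<c''$ of the cluster have gaps $g\ne g'$; by symmetry, let $g<g'$. The fragments $T[c-2\tau\dd c'+2\tau)$ and $T[c'-2\tau\dd c''+2\tau)$ have periods $2g$ and $2g'$, and they share $4\tau\ge2g+2g'$ letters. By Fact~\ref{fct:FW}, the shared part has period $\gcd(2g,2g')$. It contains a full period of both fragments, so their union has this period too, and hence period $2g$. The $4\tau$ letters around $c+2g$ are therefore a copy of those around $c$. So $c+2g$ is a long center strictly between $c'$ and $c''$, a contradiction. This proves (1).

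It follows that $T[c_1-2\tau\dd c_k+2\tau)$ has period $2d$. Let $T[a\dd b)$ be its maximal extension with this period. Let $Q$ be the two-sided infinite string with period $2d$ that agrees with $T$ on $[a,b)$. The string $Q$ agrees with its reflection about $c_1$ on a full period, so it is symmetric about $c_1$. By periodicity, it is symmetric about every $c\equiv c_1\pmod d$. For such $c\in[a,b]$, we get
\begin{equation}\label{eq:run}
r(c)\ge\min(c-a,b-c),\quad\text{with equality if } c-a\ne b-c.
\end{equation}
To see the equality, suppose that $c-a<b-c$; the other case is symmetric. Then either $a=0$, or $T[a-1]\ne Q[a-1]=Q[2c-a]=T[2c-a]$.

The centers $c_1-d$ and $c_k+d$ are not long, as they would otherwise be in the cluster. By~\eqref{eq:run}, both $c_1-a$ and $b-c_k$ thus lie in $[2\tau,2\tau+d)$. If $i<\frac{k+1}{2}$, then $c_k-c_i\ge c_i-c_1+d$, and so
\[b-c_i\ge2\tau+d+c_i-c_1>c_i-a.\]
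Hence $r(c_i)=c_i-a$. Symmetrically, $r(c_i)=b-c_i$ if $i>\frac{k+1}2$. This proves (2) and (3). Applying~\eqref{eq:run} to the middle proves (4).
\end{proof}

\begin{remark}
The periodicity behind Lemma~\ref{lem:cluster} is well known. It goes back to~\cite{ABG95}, and versions for the centers in a fixed block appear in~\cite{CPR22,Pis25,MIS25}. We use clusters because, unlike blocks, they do not depend on absolute positions.
\end{remark}

The \emph{record} of a cluster consists of $c_1$ and $c_k$; of $d$, $r(c_1)$, and $r(c_k)$ if $k\ge2$; and of the radius of the middle if $k$ is odd. It occupies $\cO(1)$ words and yields any radius in the cluster in constant time.

The \emph{cuts} of $T$ are $0$, $m$, and the first and last elements of all clusters. Away from its ends, a palindrome has symmetric cuts.

\begin{fact}\label{fct:mirror}
If $[x-3\tau,x+3\tau]\subseteq[c-r(c),c+r(c)]$, then $x$ is a cut if and only if $2c-x$ is a cut.
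\end{fact}
\begin{proof}
A center $x\notin\{0,m\}$ is a cut exactly when it is long and at least one of $[x-\tau,x)$ and $(x,x+\tau]$ contains no long center. This condition depends only on $T[x-3\tau\dd x+3\tau)$, and it is unchanged when that fragment is reversed.
\end{proof}

Let $0=x_0<\dots<x_z=m$ be the cuts. They split $T$ into \emph{phrases} $X_i:=T[x_{i-1}\dd x_i)$, and $z\le2m/\tau+1$. A phrase can be very long, and a palindrome can enter it from either side. We therefore encode it twice, once from each end.

Split a nonempty string $X$ from left to right into \emph{chunks} of length $\tau$, the last of which may be shorter, and put a flag on the last chunk. Let $f(X)$ be the sequence of these $\lceil|X|/\tau\rceil$ chunks. We regard a chunk as a single symbol; two symbols are equal if their letters and their flags agree. Define
\[\enc(X):=f(X)\cdot f(X^R)^R\qquad\text{and}\qquad T':=\enc(X_1)\cdots\enc(X_z).\]
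The outer reversal changes only the order of the symbols, not their contents. Hence $\enc(X)^R=\enc(X^R)$. Moreover,
\begin{equation}\label{eq:size}
|T'|\le2(m/\tau+z)\le8m/\tau.
\end{equation}

The \emph{image} of the cut $x_i$ is the center $u_i:=|\enc(X_1)\cdots\enc(X_i)|$ of $T'$, an even number. For the middle $c$ of a cluster $c_1<\dots<c_k$, let $\hat c$ be the average of the images of $c_1$ and $c_k$. To map centers of $T'$ back to $T$, we set $\pos(u_z):=m$ and
\[\pos(u_{i-1}+j):=x_{i-1}+\min(j\tau,|X_i|)\qquad\text{for }0\le j<|\enc(X_i)|.\]
The following lemma is the key to both of our algorithms.

\begin{lemma}\label{lem:enc}
Let $c$ be the middle of a cluster, and let $L:=\pos(\hat c+r_{T'}(\hat c))-c$. Then $L\le r(c)<L+4\tau$.
\end{lemma}
\begin{proof}
Let the cluster be $c_1<\dots<c_k$. The fragment $T[c_1\dd c_k)$ is empty or, by Lemma~\ref{lem:cluster}, a single palindromic phrase. In both cases, the fragment of $T'$ between the images of $c_1$ and $c_k$ is a palindrome with center $\hat c$.

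Let $Y_1,Y_2,\dots$ be the phrases after $c_k$, and let $Z_1,Z_2,\dots$ be the reverses of the phrases before $c_1$, nearest first. The maximal palindrome at $c$ extends beyond $c_k$ by $\lcp(Y_1Y_2\cdots,Z_1Z_2\cdots)$ letters. Since $\enc$ commutes with reversal, the one at $\hat c$ extends beyond the image of $c_k$ by
\[\lcp\bigl(\enc(Y_1)\enc(Y_2)\cdots,\ \enc(Z_1)\enc(Z_2)\cdots\bigr)\]
symbols. If $Y_t=Z_t$ for all $t$ for which both exist, then both palindromes reach an end of their strings, and $r(c)=L$.

Otherwise, let $t$ be the first index with $Y_t\ne Z_t$. Because of the flags, neither of $f(Y_t)$ and $f(Z_t)$ is a prefix of the other. They thus agree on some number $j\ge0$ of unflagged chunks and differ at the next symbol. Consequently,
\[L=c_k-c+|Y_1\cdots Y_{t-1}|+j\tau\le r(c).\]

Assume for contradiction that $r(c)\ge L+4\tau$. By Fact~\ref{fct:mirror}, for every $y\in(L,L+\tau]$, the center $c+y$ is a cut if and only if $c-y$ is. Symbol number $j+1$ of $f(Y_t)$ is obtained by reading rightwards from $c+L$ until a cut is reached or $\tau$ letters have been read. It is flagged exactly when it ends at a cut. Symbol number $j+1$ of $f(Z_t)$ is obtained in the same way by reading leftwards from $c-L$. Both readings see the same letters and the same cuts, so the two symbols are equal. This contradicts the choice of $j$.
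\end{proof}

\paragraph{The Reduction.} By Lemmas~\ref{lem:cluster} and~\ref{lem:enc}, the following steps compute the records of all clusters.
\begin{description}
\item[Step 1.] Find the cuts. For each cut $x\notin\{0,m\}$, find whether it begins or ends its cluster (or both), the value $\min(r(x),3\tau)$, and the distance to the next long center if that distance is at most $\tau$. This gives all records, except for the radii of the middles.
\item[Step 2.] Build $T'$ and the array $\pos$.
\item[Step 3.] Compute all radii of $T'$.
\item[Step 4.] For each middle $c$, compute $L$. Obtain $r(c)$ by comparing up to $4\tau$ letters to the right of $c+L$ with their mirror images to the left of $c-L$.
\end{description}

To implement the steps, we divide the positions and centers of $T$ into \emph{blocks} $[x,x+\tau)$, where $\tau$ divides $x$. The \emph{window} of such a block is $T[x-3\tau\dd x+4\tau)$, truncated at the ends of $T$. A block meets at most one cluster, so it has $\cO(1)$ cuts. Its window determines the information of Step~1 for these cuts, as well as the radii of all its centers that are not long. A \emph{local task} is one of the following:
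\begin{itemize}
\item computing the information of Step~1 for one block from its window;
\item extracting or reversing a fragment of length $\cO(\tau)$, or computing the $\lcp$ of two such fragments.
\end{itemize}
With one letter per word, a local task takes $\cO(\tau)$ time and space by Manacher's algorithm~\cite{Man75}.

\begin{lemma}\label{lem:reduce}
Suppose that a block occupies $\cO(w)$ words, where $w=\Omega(\log s)$ and $w=\cO(\sqrt s)$, and that $W:=mw/\tau=\Omega(s)$. Then Steps 1, 2, and 4 take $\cO(\rho)$ rounds, $\cO(W)$ total memory, and $\cO(W\rho)$ total time, plus the cost of $\cO(1)$ local tasks per block. At the end, each block is stored with its window and with the record of the cluster it meets, if any. Outside the local tasks, letters are only copied.
\end{lemma}
\begin{proof}
Each machine holds $\Theta(s/w)$ consecutive blocks and completes their windows with letters from $\cO(1)$ nearby machines. Step~1 is then one local task per block. Scans tell every block the nearest cut on each side, together with its information. They also give the images $u_i$, which are the prefix sums of the numbers $2\lceil|X_i|/\tau\rceil$.

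Each symbol of $T'$ is a fragment of $T$, possibly reversed, and $\cO(1)$ of these fragments start in any block. The machine holding the block knows their endpoints, flags, indices in $T'$, and $\pos$ values. It extracts them and sends them to their places, which completes Step~2.

A block contains at most one middle $c$. In Step~4, three successive gathers fetch $r_{T'}(\hat c)$, then $\pos(\hat c+r_{T'}(\hat c))$, and then the $\cO(1)$ blocks with the letters to be compared. Scans spread $r(c)$ over the blocks of the cluster.

In all, we apply Lemma~\ref{lem:prim} a constant number of times to $\cO(m/\tau)$ items of $\cO(w)$ words.
\end{proof}

\paragraph{Packed Strings.} For a packed string over $[0,\sigma)$, with $2\le\sigma=n^{\cO(1)}$ and $\log n\le s\le N$, we use the parameters
\[\tau_0:=\lceil\log s\rceil\cdot\lceil\log_\sigma n\rceil\qquad\text{and}\qquad\lambda:=\max\bigl(1,\lfloor\tfrac1{32}\log_\sigma s\rfloor\bigr).\]
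A block of $\tau_0$ letters occupies $\cO(\log s)$ words. We have $\lambda\le\tau_0$ and $\lambda=\Omega(\log_\sigma s)$, so
\begin{equation}\label{eq:lambda}
\tau_0/\lambda=\cO(\log n)=\cO(s).
\end{equation}
To speed up the local tasks, we run the reduction sequentially inside a window. Short palindromes are handled by table lookup, as in~\cite{CPR22}.

\begin{lemma}\label{lem:packed}
Let $\tau=\tau_0$. After $\cO(s)$-time preprocessing, a machine can perform any local task on packed strings in $\cO(\tau_0/\lambda)$ time and space. Within the same bounds, it can find a center of maximum radius in a window $V$. It can also list all radii of $V$ in $\cO(\tau_0)$ time and $\cO(\tau_0/\lambda)$ working space.
\end{lemma}
\begin{proof}
Consider any fixed function of at most $8\lambda$ letters and of $\cO(1)$ integers of value $\cO(\lambda)$ that is computable in $\lambda^{\cO(1)}$ time. If $\lambda=1$, we can evaluate it directly in constant time. Otherwise, the letters occupy at most $16\lambda\log\sigma\le\frac12\log s$ bits, and we tabulate the function in $\sqrt s\cdot\lambda^{\cO(1)}=\cO(s)$ time and space. In particular, we can extract, reverse, and compare fragments at a rate of $\lambda$ letters per constant time.

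Now run Steps 1--4 on $V$ with the parameter $\lambda$ in place of $\tau$. Step~1 takes one lookup per $\lambda$ centers. The string $V'$ has $\cO(\tau_0/\lambda)$ symbols of $\cO(1)$ words each, so Manacher's algorithm performs Step~3 in $\cO(\tau_0/\lambda)$ time. Steps 2 and 4 take constant time per symbol and per middle, respectively.

We obtain a sorted list of $\cO(\tau_0/\lambda)$ records that describe all radii of $V$ of value at least $2\lambda$. One further table gives $\min(r_V(c),2\lambda)$ for $\lambda$ consecutive centers $c$, and a center attaining the largest of these values. This suffices to find a maximum and to list all radii.

It remains to find the cuts for the parameter $\tau_0$. By Lemma~\ref{lem:cluster}, each record describes at most three arithmetic progressions of centers, with difference at most $\lambda$, on each of which $r_V$ is an affine function. In constant time, we restrict a progression to the centers of radius at least $2\tau_0$. Since $\lambda\le\tau_0$, only the endpoints of the restricted progressions can begin or end a cluster for $\tau_0$. One pass over these progressions thus yields the information of Step~1.
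\end{proof}

\paragraph{Short Strings.} Repeating the reduction until the string fits on one machine would cost $\Theta(\rho^2)$ rounds. We stop much earlier and use the following lemma, which trades memory for rounds.

\begin{lemma}\label{lem:base}
Let $T$ be a string over $[0,n^{\cO(1)})$ of length $m$, where $s<m=\cO(n)$. All radii of $T$ can be computed deterministically in $\cO(\rho)$ rounds with $\cO(m\log^4n)$ total time and memory.
\end{lemma}
\begin{proof}
We process all powers of two $\tau\le m$ in parallel. For each of them, we first find the long centers.

An interval is \emph{dyadic} if it has the form $J=[i2^j,(i+1)2^j)$. Its \emph{parent} $J^+$ is the dyadic interval of length $2|J|$ that contains it. For $c\in[2\tau,m-2\tau]$, the maximal dyadic subintervals of $[c,c+2\tau)$ partition this interval. The center $c$ is long if and only if, for each such $J$, the reverse of the fragment $T[J]$ occurs at the mirror image of $J$ about $c$.

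If $J$ is maximal in $[c,c+2\tau)$, then $c\in J^+$ or $c+2\tau\in J^+$. So the centers that need to test $J$ lie in two intervals of length $2|J|$. The mirror images of $J$ about the centers in one such interval lie within $5|J|$ consecutive positions. Hence two pattern matching instances of size $\cO(|J|)$ answer all tests for the pair $(\tau,J)$.

For fixed $\tau$ and $|J|$, these instances have total size $\cO(m)$, and their positions do not depend on the letters of $T$. We build them by a gather and solve them by Lemma~\ref{lem:fft}. There are $\cO(\log^2n)$ choices of $\tau$ and $|J|$, so this takes $\cO(m\log^4n)$ time in total. A sort by $(\tau,c)$ and a scan then combine the tests of each center.

Next, scans identify the clusters. For the first element, the last element, and the middle of each cluster, we compute $\min(r(c),4\tau)$: we gather the $8\tau$ letters around $c$, as far as they exist, and scan for the first mismatch. This involves $\cO(m)$ letters for each $\tau$. By Lemma~\ref{lem:cluster}, further scans give each long center a value that is at most its radius, and that equals its radius if the latter is below $4\tau$.

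Every center with $r(c)\ge2$ satisfies $2\tau\le r(c)<4\tau$ for some $\tau$, so its radius is the maximum of its values. Any other radius is determined by the two letters next to the center. We used $\cO(1)$ consecutive stages of $\cO(\rho)$ rounds each.
\end{proof}

\paragraph{The Algorithms.} We can now assemble the main algorithm. Let $S$ be packed, and let $\log n\le s\le N$. Each machine builds its tables and doubles its letters, $\lambda$ at a time. This yields a packed string $T_0$ of length $2n$, in total time $\cO(N+n/\lambda)=\cO(N\rho)$.

We run Steps 1 and 2 on $T_0$ with $\tau=\tau_0$. Lemma~\ref{lem:reduce} applies with $w=\lceil\log s\rceil$ and $W=\Theta(N)$. A machine performs its local tasks one after another. By Lemma~\ref{lem:packed} and~\eqref{eq:lambda}, they fit in its memory and take $\cO(n/\lambda)=\cO(N\rho)$ time in total. We then sort the symbols of $T_0'$ and replace each by its rank among the distinct symbols. By Lemma~\ref{lem:prim}, this takes $\cO(\rho)$ rounds, $\cO(N)$ memory, and $\cO(N\rho)$ time. The resulting string $T_1$ has the same radii as $T_0'$. It has $\cO(N)$ letters, which we store one per word.

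As long as $|T_i|>\max(s,N/\log^4n)$, we obtain $T_{i+1}$ from $T_i$ in the same way, now with $\tau=w=\lceil\sqrt s\rceil$. This takes $\cO(\rho)$ rounds, $\cO(|T_i|)$ memory, and $\cO(|T_i|\rho)$ time. By~\eqref{eq:size},
\[|T_{i+1}|\le8|T_i|/\sqrt s\le8|T_i|/\sqrt{\log n},\]
so the number of iterations is bounded by an absolute constant. If the last string has length at most $s$, one machine computes its radii by Manacher's algorithm. Otherwise, its length is at most $N/\log^4n$, and Lemma~\ref{lem:base} computes its radii in $\cO(\rho)$ rounds with $\cO(N)$ time and memory.

We now go back through the strings. Given the radii of $T_{i+1}$, Step~4 yields the records of $T_i$. For $i\ge1$, we write out all radii of $T_i$: those of long centers come from the records, and the others from Manacher's algorithm on the windows. For $i=0$, each machine keeps its windows and records. By Lemma~\ref{lem:packed}, it can list the radii of any of its blocks in $\cO(\tau_0)$ time.

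Finally, a radius within a window never exceeds the corresponding radius in $T_0$. The largest radius of $T_0$ is therefore the largest value found in a record or in a window, and one scan finds it with its center. We have proved the following.

\begin{theorem}\label{the:main}
Let $S\in[0,\sigma)^n$ be given in packed form, where $2\le\sigma=n^{\cO(1)}$, and let $N=\lceil n/\log_\sigma n\rceil$. For every $\log n\le s\le N$, there is a deterministic MPC algorithm with $\cO(s)$ memory per machine that uses $\cO(\log_s n)$ rounds, $\cO(N)$ total memory, and $\cO(N\log_s n)$ total time, and computes:
\begin{enumerate}
\item the position and length of a longest palindromic substring of $S$; and
\item a representation from which each machine can list the maximal palindromes of $S$ centered in its part of $S$, in constant amortized time each and without communication.
\end{enumerate}
\end{theorem}

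\begin{corollary}\label{coro:main}
Let $2\le\sigma=n^{\cO(1)}$.
(a) For packed $S$ and $s=n^{1-\epsilon}$, with any constant $\epsilon\in(0,1)$, the output of Theorem~\ref{the:main} can be computed deterministically in $\cO(1)$ rounds with $\cO(n/\log_\sigma n)$ total time and memory.
(b) For $S$ stored one letter per word and any $\log n\le s\le n$, all maximal palindromes can be written out deterministically in $\cO(\log_s n)$ rounds with $\cO(n)$ total memory and $\cO(n\log_s n)$ total time.
\end{corollary}
\begin{proof}
In (a), we have $\log_s n=1/(1-\epsilon)$. For (b), apply Theorem~\ref{the:main} with the alphabet size $\max(\sigma,n)$. Then $N=\Theta(n)$, and every machine has $\cO(s)$ centers, so it can store its list.
\end{proof}

The memory in Theorem~\ref{the:main} is needed just to hold the input. The rounds are optimal by a direct reduction from OR.

\begin{proposition}\label{pro:lower}
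In the setting of Theorem~\ref{the:main}, every deterministic algorithm that computes either of the two outputs needs $\Omega(\log_s n)$ rounds, regardless of the number of machines. Computing the first output also needs $\Omega(N)$ total time.
\end{proposition}
\begin{proof}
Place $k=\Theta(N)$ bits at evenly spaced positions in the first half of $S$, and let all other letters be $0$. Each machine holds $\cO(s)$ of the bits, and $S$ is a palindrome exactly when their OR is $0$. Either output lets some machine decide this. Since $\log k=\Theta(\log n)$, Fact~\ref{fct:goodrich}(b) gives the bound on the rounds. When all bits are $0$, the algorithm must read each of them, and they lie in $\Omega(N)$ distinct words.
\end{proof}

The main algorithm treats letters as integers when it packs, sorts, and convolves them. The reduction itself needs only equality tests. For polynomial $s$, we can keep it that way by splitting the chunks instead of ranking them. The split resembles the modular decomposition of~\cite{GHSS23,Pis25}, except that offsets are measured from the cuts.

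\begin{theorem}\label{the:general}
Let $S$ be a string of length $n$ whose letters occupy $\cO(1)$ words and can only be copied and tested for equality. For every constant $\epsilon\in(0,1)$, there is a deterministic MPC algorithm that writes out all maximal palindromes of $S$ in $\cO(1)$ rounds, with $\cO(n)$ total time and memory and $\cO(n^{1-\epsilon})$ memory per machine. The hidden constants depend on $\epsilon$.
\end{theorem}
\begin{proof}
Let $s:=n^{1-\epsilon}$ and $\tau:=\lceil\sqrt s\rceil$, so that $\rho=\cO(1)$. We compute radii recursively, starting from the doubled string. A string of length at most $s$ is handled within one machine by Manacher's algorithm. For a string $T$ of length $m>s$, we run the reduction. By Lemma~\ref{lem:reduce} with $w=\tau$, everything except Step~3 takes $\cO(1)$ rounds and $\cO(m)$ time and memory. This includes writing out all radii from the records and windows.

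For Step~3, we form \emph{slices} $U_0,\dots,U_\tau$, each a string of length $|T'|$. The letter $U_0[u]$ consists of the length and the flag of the chunk $T'[u]$. For $j\ge1$, the letter $U_j[u]$ is the $j$th letter of this chunk, or its last letter if the chunk has fewer than $j$ letters. Two symbols of $T'$ are equal if and only if they agree in every slice. Hence
\[r_{T'}(u)=\min_{0\le j\le\tau}r_{U_j}(u)\qquad\text{for every center }u.\]
One round sends each letter to its place in its slice. We solve the slices recursively, in parallel. One more round sends the $\tau+1$ radii for each $u$ to a common machine, which takes their minimum.

By~\eqref{eq:size}, each slice has length at most $8m/\sqrt s$, so the recursion has depth $\cO(1/(1-\epsilon))$. The slices of $T$ have total length at most $(\tau+1)\cdot8m/\tau\le16m$. Thus the strings at depth $i$ have total length at most $16^i\cdot2n=\cO(n)$. At each depth, a scan allots $\cO(\ell/s)$ machines to every string of length $\ell>s$, and groups the shorter strings into loads of $\cO(s)$ letters per machine. Every depth therefore takes $\cO(1)$ rounds and $\cO(n)$ time and memory.
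\end{proof}

\section{Concluding Remarks}\label{sec:con}

For polynomial integer alphabets and $\log n\le s\le N$, the deterministic round complexity of computing maximal palindromes is $\Theta(\log_s n)$, and memory proportional to the packed input suffices to attain it. Our bound on the total time is tight only when $s$ is polynomial in $n$, and our result for unordered alphabets is also limited to this case. This leaves two questions:
\begin{itemize}
\item Can a deterministic algorithm with $\cO(\log_s n)$ rounds run in $\cO(N)$ total time when $s=n^{o(1)}$?
\item Do $\cO(\log_s n)$ rounds and $\cO(n)$ total memory suffice for every $s\ge\log n$ when letters can only be tested for equality?
\end{itemize}

\end{document}
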